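# On the consistency theorem for test case sets of Bayesian knowledge bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Santos and Dinh proved that a finite set of test cases is satisfied by some Bayesian knowledge base (BKB) exactly when it admits an acyclic consistency graph. Their proof obtains the BKB from an iterative weight-refinement algorithm. We give a direct proof of the full theorem. First, we write down the BKB explicitly, using two kinds of rules whose weights are read from a topological order of the test cases. Second, we use the same ordering to repair an existing BKB by changing the structure of the rules for one variable. The repair assumes that the states defining the acyclic graph are already represented once that variable is omitted, and that no rule for the variable has the variable in its own tail.

*Keywords:* Bayesian knowledge bases; Knowledge validation; Test case consistency; Default reasoning

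## 1. Introduction

An expert tests a knowledge base by supplying evidence together with the answer that it ought to produce. When some tests fail, the fault may lie in the knowledge base, or the tests may contradict one another. No refinement can succeed in the second situation, so it is important to recognize it.

For Bayesian knowledge bases [7], Santos and Dinh [5, Theorem 5.3] found the exact criterion. Choose for each test case a complete state containing its evidence and its answer. Draw an arc from one test case to another when the state chosen for the second violates the first. Then some BKB satisfies all the tests if and only if the states can be chosen to make this graph acyclic.

Necessity is immediate, and the work lies in sufficiency. The proof in [5], which is the only earlier one known to us, has four stages:

1. An algorithm repeatedly scales down the weights outside a growing protected subgraph (Algorithm 1).
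2. An invariant shows that later rounds preserve earlier successes (Lemma 4.1).
3. A structural extension ensures that no round fails (Lemma 5.2).
4. The extension is applied to a particular initial BKB.

We replace these stages with one explicit construction. The graph is essentially that of [5], in which each chosen state has a rule of its own. Our observation is that all the other rules can be given one common weight. The probability of each chosen state is then controlled by a single parameter that affects no other complete state, so nothing has to be refined. The verification reduces to the inequality $1/i>1/j$ for $i<j$. The only outside fact used is that a finite acyclic graph has a topological order.

Sections 2 and 3 contain the definitions. Section 4 presents the theorem and the construction, and Section 5 treats the repair of an existing BKB. Earlier work is discussed in Section 6, and Section 7 concludes. The proofs are in Appendix A, where A.1 alone proves the main theorem.

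## 2. Background

We use the model of [5, 7], described in terms of rules.

### 2.1. Representing knowledge with BKBs

Fix random variables $R_1,\dots,R_N$, where $N\ge 1$, each with finitely many values. An *I-node* is an instantiation $R_k=v$, and $I$ denotes the set of all I-nodes. A *state* is a set with at most one I-node per variable. It is *complete* if it has exactly one per variable. Two sets of I-nodes are *mutually exclusive* if they give different values to some variable, and *compatible* otherwise.

A *correlation-graph* is a finite directed bipartite graph $G=(I\cup S,E)$ in which every $q\in S$ has exactly one child, called its *head*. The parents of $q$ form its *tail*. We call $q$ an *S-node* or a *rule*, and write it as $\mathrm{Tail}(q)\Rightarrow\mathrm{Head}(q)$.

**Definition 2.1.** A *BKB* is a pair $K=(G,w)$, with $G$ a correlation-graph and $w:S\to[0,1]$, such that:

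- **(B1)** Every tail is a state.
- **(B2)** Distinct rules with the same head have mutually exclusive tails.
- **(B3)** Every set of rules with pairwise mutually exclusive heads and pairwise compatible tails has total weight at most 1.

### 2.2. Reasoning with BKBs

**Definition 2.2.** An *inference* is an acyclic subgraph $\tau$ of $G$ such that:

- each rule of $\tau$ appears with its head, its whole tail and the links to them;
- each I-node of $\tau$ is the head of a rule of $\tau$;
- the I-nodes of $\tau$ form a state, called the *state of* $\tau$.

Its probability $P(\tau)$ is the product of the weights of its rules. An inference is *complete* if its state is complete. A state is *well-represented* if it is the state of some inference.

**Remark 2.3.** Two tails contained in one state are compatible. Hence, by (B2), an inference has exactly one rule for each of its I-nodes, and it is determined by its state.

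## 3. BKB validation

A *test case* $t=\langle \mathrm{Evi}(t),\mathrm{Ans}(t)\rangle$ consists of a state, the evidence, and an I-node compatible with it, the expected answer. Let $\theta$ be a complete state containing $\mathrm{Evi}(t)$. We say that $\theta$ is *relevant* to $t$ if $\mathrm{Ans}(t)\in\theta$, and that it *violates* $t$ otherwise. A complete inference is *correct* for $t$ if its state is relevant to $t$, and *incorrect* for $t$ if its state violates $t$.

**Definition 3.1.** A BKB *satisfies* $t$ if some correct inference for $t$ is strictly more probable than every incorrect one. Such an inference is a *correct solution* for $t$. A BKB satisfies a set of test cases if it satisfies each member.

## 4. Consistency of test case sets

Let $T=\{t_1,\dots,t_n\}$. Every BKB satisfies the empty set, so we take $n\ge1$. A *relevant collection* for $T$ is a list $\mathcal C=(\theta_1,\dots,\theta_n)$ of complete states, possibly with repetitions, such that $\theta_i$ is relevant to $t_i$ for each $i$.

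**Definition 4.1** [5]. The *consistency graph* $G_{T,\mathcal C}$ has vertex set $T$ and an arc $t_i\to t_j$ whenever $\theta_j$ violates $t_i$. The set $T$ is *consistent* if $G_{T,\mathcal C}$ is acyclic for some relevant collection $\mathcal C$.

**Theorem 4.2** (Santos and Dinh [5, Theorem 5.3]). *A finite set $T$ of test cases is satisfied by some BKB if and only if it is consistent.*

Here is the BKB. Given an acyclic $G_{T,\mathcal C}$, number the test cases so that $t_i\to t_j$ implies $i<j$. For each state $\theta$ in $\mathcal C$, let

$$r(\theta)=\min\{i:\theta_i=\theta\}.$$

Write $x_\theta$ for the I-node of $R_N$ in $\theta$, and put $\theta^-=\theta\setminus\{x_\theta\}$. With $m=|I|+n$, let $K_{\mathcal C}$ consist of the following rules.

| Rule | Weight | One for each |
|---|---|---|
| $\emptyset\Rightarrow x$ | $1/m$ | I-node $x$ of $R_1,\dots,R_{N-1}$ |
| $q_\theta:\ \theta^-\Rightarrow x_\theta$ | $1/(m\,r(\theta))$ | distinct state $\theta$ in $\mathcal C$ |

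The complete inferences correspond to the distinct states in $\mathcal C$, and the one for $\theta$ has probability $m^{-N}/r(\theta)$. A state violating $t_i$ can appear in the list only after position $i$, so it loses to $\theta_i$. Appendix A.1 gives the full verification.

**Example 1.** Let $R_1=A$ and $R_2=B$ be binary, and consider these test cases and states.

| $i$ | $t_i$ | $\theta_i$ | $r(\theta_i)$ | Probability in $K_{\mathcal C}$ |
|---|---|---|---|---|
| 1 | $\langle\emptyset,\ A=0\rangle$ | $\{A=0,B=0\}$ | 1 | $1/64$ |
| 2 | $\langle\emptyset,\ B=0\rangle$ | $\{A=0,B=0\}$ | 1 | $1/64$ |
| 3 | $\langle\{B=1\},\ A=0\rangle$ | $\{A=0,B=1\}$ | 3 | $1/192$ |
| 4 | $\langle\{A=1\},\ B=1\rangle$ | $\{A=1,B=1\}$ | 4 | $1/256$ |

Here $m=8$, and the arcs are $t_1\to t_4$, $t_2\to t_3$, $t_2\to t_4$ and $t_3\to t_4$. The probability falls along each arc.

In general, $K_{\mathcal C}$ has at most $m$ rules, all of weight at least $1/(mn)$. It can be written down in polynomial time once $\mathcal C$ is given. Deciding whether a suitable $\mathcal C$ exists is NP-complete [5, Theorem 5.4], a separate result that we do not use.

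## 5. Resolving thrashing

Even for a consistent $T$, a given correlation-graph may admit no satisfying weights. Santos and Dinh identify this as the cause of *thrashing*, and their Lemma 5.2 removes it by adding rules and links. Our proof of Theorem 4.2 does not need that lemma, but explicit weights also handle this task.

Call a rule an *$R$-rule* if its head is an I-node of the variable $R$.

**Theorem 5.1.** *Let $\mathcal C$ be a relevant collection for $T$ with $G_{T,\mathcal C}$ acyclic. Let $K$ be a BKB and $R$ a variable such that:*

- *(a) each state of $\mathcal C$, with its I-node of $R$ removed, is well-represented in $K$;*
- *(b) no $R$-rule has an I-node of $R$ in its tail.*

*Then $T$ is satisfied by a BKB obtained from $K$ by adding at most $n$ new $R$-rules, adding links into $R$-rules, and changing weights. If all weights of $K$ are positive, only the weights of $R$-rules need to change.*

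As in [5], each chosen state receives its own $R$-rule. We choose the weight of that rule to cancel the probability of the rest of the inference, which again leaves a probability proportional to $1/r(\theta)$. The proof is in Appendix A.2.

**Remark 5.2.** Condition (b) is not stated in [5, Lemma 5.2], but it cannot simply be dropped. Take one binary variable $R$, the single rule $\{R=0\}\Rightarrow(R=1)$, and the single test case $\langle\emptyset,R=1\rangle$. The consistency graph has no arcs, and (a) holds through the empty inference. A correct inference needs the rule $\emptyset\Rightarrow(R=1)$, which by (B2) cannot coexist with the old rule. Theorem 4.2 requires neither (a) nor (b).

## 6. Related work

The closest work is that of Santos and Dinh [5]. Theorem 4.2, the necessity argument and the device of a rule that mentions every variable are all theirs. The simplification here is in the sufficiency direction. Closed-form weights remove the refinement algorithm, its invariant, and the argument that unions of chosen inferences contain no incorrect inference for the current test. They also remove the need to compute most probable incorrect inferences. Santos, Gu and Santos [6] later studied the different problem of tuning a BKB with minimal parameter change.

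The idea of placing decreasing probabilities on a sequence of witnesses comes from default reasoning. Adams [1] and Goldszmidt and Pearl [3, Theorem 1] characterize probabilistically consistent sets of defaults by a condition called tolerance. The proof in [3] assigns geometrically decreasing masses to a sequence of truth assignments. Comparing the best verifying world with the best falsifying world, as Definition 3.1 does, underlies System Z [4] and the possibilistic semantics of defaults [2].

In our terms, the tolerance condition says that for every nonempty $U\subseteq T$, some complete state is relevant to a member of $U$ and violates no member of $U$. This is equivalent to Definition 4.1. Given an acyclic consistency graph, take the state of a member of $U$ with no incoming arc from $U$. Conversely, repeatedly remove a member supplied by the condition and record its state. Each recorded state can violate only members removed earlier, so the resulting graph is acyclic. These results on defaults concern distributions or rankings on worlds rather than BKBs, and our proofs do not invoke them.

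## 7. Conclusion

The consistency theorem for BKB test case sets follows from a topological order and two kinds of rules with explicit weights. Under conditions (a) and (b) of Theorem 5.1, the same order repairs an existing BKB without iterative refinement. We make no claim that this repair is minimal, or that the new weights of the $R$-rules are close to those the expert supplied.

## Appendix A

### A.1. Proof of Theorem 4.2

*Necessity.* Suppose that a BKB satisfies $T$. Choose a correct solution $\tau_i$ for each $t_i$, and let $\theta_i$ be its state. These states form a relevant collection. If $t_i\to t_j$, then $\tau_j$ is incorrect for $t_i$, so $P(\tau_i)>P(\tau_j)$. Hence the consistency graph has no cycle.

*Sufficiency.* Suppose that $G_{T,\mathcal C}$ is acyclic, and take the numbering and the rules of Section 4.

First, $K_{\mathcal C}$ is a BKB. Its tails are states, which gives (B1). Distinct rules with the same head have the form $q_\theta,q_{\theta'}$, where $\theta\ne\theta'$ agree on $R_N$. These states therefore disagree on another variable, which gives (B2). There are at most $m$ rules, each of weight at most $1/m$, which gives (B3).

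Next, each $\theta$ in $\mathcal C$ is the state of an inference $\tau_\theta$, formed by $q_\theta$ and the $N-1$ rules $\emptyset\Rightarrow x$ with $x\in\theta^-$. Its probability is

$$P(\tau_\theta)=\frac{m^{-N}}{r(\theta)}.$$

There are no other complete inferences. Indeed, a complete inference needs a rule for $R_N$, so it contains some $q_\theta$. Its state then contains $\theta$ and hence equals $\theta$, so the inference is $\tau_\theta$ by Remark 2.3.

Finally, fix $i$. The inference $\tau_{\theta_i}$ is correct for $t_i$. Let $\tau_\theta$ be incorrect for $t_i$, and put $j=r(\theta)$. Then $\theta_j=\theta$ violates $t_i$, so $t_i\to t_j$, and therefore

$$r(\theta_i)\le i<j=r(\theta). \tag{1}$$

Thus $P(\tau_{\theta_i})>P(\tau_\theta)$, and $K_{\mathcal C}$ satisfies $t_i$. $\square$

### A.2. Proof of Theorem 5.1

Rename the variables so that $R=R_N$, and use the numbering and notation of Section 4. If some weight of $K$ is zero, first reset every weight to $1/|S|$, which preserves (B3). We may thus assume that all weights are positive. By (a), for each $\theta$ in $\mathcal C$ there is an inference $\rho_\theta$ with state $\theta^-$. It contains no $R$-rule, and $p_\theta=P(\rho_\theta)$ lies in $(0,1]$.

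*Structure.* Process the distinct states $\theta$ of $\mathcal C$ one at a time. If the current graph has a rule with head $x_\theta$ and tail contained in $\theta^-$, enlarge its tail to $\theta^-$. Otherwise add the rule $\theta^-\Rightarrow x_\theta$. In either case, call the resulting rule $q_\theta$.

Both operations preserve (B1) and (b), and enlarging a tail preserves (B2). When a rule is added, every existing rule with head $x_\theta$ has a tail that is not contained in $\theta^-$ and, by (b), does not mention $R$. Such a tail is mutually exclusive with $\theta^-$, so (B2) is preserved again. An earlier $q_{\theta'}$ is never altered, because $x_{\theta'}=x_\theta$ and $(\theta')^-\subseteq\theta^-$ would force $\theta'=\theta$.

*Weights.* Let $k$ be the number of $R$-rules in the final graph, and put $\delta=\frac1k\min_\theta p_\theta$. Give $q_\theta$ the weight $\delta/(r(\theta)p_\theta)$, and give every other $R$-rule the weight $\delta/(n+1)$. Keep all remaining weights.

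In any set of rules covered by (B3), the heads belong to a single variable. If that variable is $R$, the set has at most $k$ rules, each of weight at most $1/k$. Otherwise its rules and weights are unchanged. Hence (B3) holds.

*Satisfaction.* Adding $q_\theta$ and the new sink $x_\theta$ to $\rho_\theta$ gives an inference with state $\theta$ and probability $\delta/r(\theta)$. By Remark 2.3, it is the only inference with this state. In particular, each $t_i$ has a correct inference of probability $\delta/r(\theta_i)\ge\delta/n$.

An incorrect inference for $t_i$ whose state is in $\mathcal C$ has smaller probability by (1), which depends only on the numbering. A complete inference whose state is not in $\mathcal C$ contains no $q_\theta$. It therefore uses an $R$-rule of weight $\delta/(n+1)$, and its probability is at most $\delta/(n+1)<\delta/n$. So every $t_i$ is satisfied. $\square$
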